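# CQE under Epistemic Dependencies: Characterizing First-Order Rewritability for Extensible Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Controlled Query Evaluation (CQE) over DL-Lite$_R$ ontologies, where policies consist of epistemic dependencies (EDs) and queries are answered from the intersection of all optimal ground atom censors. We give a necessary and sufficient condition for first-order (FO) rewritability, valid for every class of policies that is closed under adding non-recursive full EDs with new head predicates. The condition, *finite width*, says that the withholding of a fact is always witnessed by boundedly many individuals. For such classes, FO-rewritability coincides with membership in AC⁰, with rewritability into fixpoint logic with counting and, unless FPT = W[1], with membership in PTIME. If the TBoxes have no existential axioms, it also implies that the intersection is secure. Finite width tolerates recursion: acyclic full policies extended with transitivity have it. Without the closure assumption, the condition remains exact, and is decidable, for a fragment of full EDs resembling Description Logic axioms. For arbitrary full policies it is then no longer necessary, and FO-rewritability is undecidable.

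## 1 Introduction

Controlled Query Evaluation protects an ontology by answering queries only from *censors*, i.e. sets of consequences that comply with a policy. Epistemic dependencies [8] form a policy language in which one piece of information may be revealed only together with another. They generalize *denials*, which simply forbid a disclosure.

Marconi, Ricci and Rosati [18] combine EDs with censors made of ground atoms (GA censors). They answer queries from the intersection of the optimal ones, a semantics called *IGA-entailment*. They show that the intersection satisfies the policy when the EDs are full or linear, but that neither class is FO-rewritable. They then give a rewriting for full policies that are *expandable*, meaning that the policy and the TBox, read as ordinary rules, are UCQ-rewritable. This rewriting searches for a small *clash*: a set of facts that can be disclosed, but not together with the queried facts. They leave open how far FO-rewritability extends, and which algorithms exist beyond it.

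**Example 1.** An agency publishes two consecutive links of its chain of command only if it also publishes the resulting indirect link. It also hides that an auditor reports to a suspect:
$$\forall x,y,z\,\big(K(\mathsf{reports}(x,y)\wedge \mathsf{reports}(y,z))\to K\,\mathsf{reports}(x,z)\big),$$
$$K\,\exists x,y\,(\mathsf{auditor}(x)\wedge\mathsf{reports}(x,y)\wedge\mathsf{suspect}(y))\to K\bot .$$
This policy is not expandable, and testing whether a given set of facts can be disclosed is a reachability problem. Nevertheless, IGA-entailment is FO-rewritable (Corollary 2). ∎

Our objective is an exact boundary. We call a class of policies *extensible* if it is closed under adding non-recursive full EDs with new head predicates. The acyclic full policies and the expandable full policies of [18] both form extensible classes. Our main result (Theorem 2 and Corollary 1) concerns arbitrary EDs and DL-Lite$_R$ TBoxes:

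> An extensible class is FO-rewritable exactly when all its members have finite width. Otherwise it contains a policy for which IGA-entailment is not in AC⁰, not expressible in fixpoint logic with counting and, unless FPT = W[1], not in PTIME.

Hence, for extensible classes of full policies, searching for small clashes is a complete rewriting technique, and recursive query languages such as stratified Datalog handle no further class. We also show that, without existential axioms, the full policies are up to equivalence the only ones whose intersection stays secure when denials are added. Finally, we determine what survives for a single policy. The characterization holds for a decidable fragment, but the closure assumption cannot be dropped in general.

The closest earlier works are [18] and the analysis of intersections of database repairs in [19]. Their rewritings for full dependencies assume that ordinary query answering is rewritable, which fails in Example 1. Having a clash is a form of *relevance* of a fact, studied for queries in [2]. The form of our hardness argument follows the classifications of Grohe [12] and of Chen, Thurley and Weyer [7]. Other borrowed ideas are credited where they are used.

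Sections 2 and 3 fix the setting. Section 4 deals with security, and Section 5 proves the lower bounds and the characterization. Section 6 presents a rewritable class of recursive policies. Section 7 treats single policies, and Section 8 concludes.

## 2 Preliminaries

We use facts, ABoxes, conjunctive queries (CQs) and their unions (UCQs, or BUCQs if Boolean) in the usual sense. Every TBox $T$ is in DL-Lite$_R$. It is *existential-free* if no positive inclusion has an existential restriction on its right-hand side. We write $\mathrm{cl}_T(A)$ for the set of facts entailed by $T\cup A$.

We rely on the following properties [5].

- Over consistent ABoxes, every CQ has a UCQ rewriting with respect to $T$. Connected CQs rewrite into connected CQs, and single atoms into single atoms.
- Inconsistency with $T$ is expressed by a union of connected CQs.
- If $T\cup A$ is consistent, each fact of $\mathrm{cl}_T(A)$ follows from one fact of $A$ by a chain of positive inclusions.

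An ABox is *saturated* if it is consistent with $T$ and equals its closure. The restriction $A|Y$ consists of the facts of $A$ whose individuals all lie in $Y$. The set $A-e$ consists of the facts that do not mention $e$.

To *replace an individual by twins* is to take a nonempty set of copies of it, and to include every fact that becomes a fact of $A$ when the copies are identified. Restrictions and twin replacements of saturated ABoxes are saturated.

An *$m$-partite graph* comes with a partition into nonempty independent sets $V_1,\dots,V_m$, called its classes. Deciding whether it has an $m$-clique is NP-complete, and W[1]-hard in the parameter $m$. We also use two unconditional results.

- For every fixed $m$, constant-depth circuits detecting $m$-cliques in $n$-vertex graphs have size $\omega(n^{m/4})$ [21].
- Each sentence of fixpoint logic with counting (FPC) is invariant under the bijective $k$-pebble game for some $k$. An FO sentence with $k$ variables is invariant under that game with $k$ pebbles [13].

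FPC contains FO and Datalog with stratified negation.

## 3 Framework

We recall the setting of [18]. An *ED* is a sentence
$$\forall \bar x_1,\bar x_2\,(K\,q_b(\bar x_1,\bar x_2)\to K\,q_h(\bar x_2)),$$
whose body $q_b$ and head $q_h$ are CQs. It is a *denial* if its head is $\bot$, *full* if its head has no existential variable, and *linear* if its body has one atom. A theory satisfies the ED if, whenever it entails a ground instance of the body, it entails the corresponding instance of the head. A *policy* $P$ is a finite set of EDs.

The policy is *acyclic for $T$* if no edge contributed by $P$ lies on a cycle of the predicate graph. This graph links body predicates to head predicates of EDs, and left-hand to right-hand predicates of inclusions.

Let $A$ be consistent with $T$. A *(GA) censor* is a set $C\subseteq\mathrm{cl}_T(A)$ such that $T\cup C$ satisfies $P$. It is *optimal* if it is maximal under inclusion. A BUCQ is *IGA-entailed* if it follows from $T$ and the intersection of the optimal censors.

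The pair $(T,P)$ is *safe* if this intersection is always a censor. It is *FO-rewritable* if, for every BUCQ, some FO sentence decides IGA-entailment when evaluated over $A$. Likewise, FPC-rewritability and membership in AC⁰ or PTIME are required for every fixed BUCQ.

Censors depend only on $\mathrm{cl}_T(A)$, which is FO-definable, so we assume that $A$ is saturated. We ignore predicates outside $T\cup P$, whose facts are never withheld. Optimal censors are saturated, and hence so is their intersection.

A fact $\alpha\in A$ is *contested* if some optimal censor omits it, that is, if it is not IGA-entailed. Let $B_\alpha$ be the set of individuals occurring in $\alpha$ or in $P$.

**Definition 1 (Width).** The pair $(T,P)$ has *width at most $w$* if, for every saturated $A$ and every $\alpha\in A$, the fact $\alpha$ is contested in $A$ iff it is contested in $A|(B_\alpha\cup Y)$ for some $Y$ with $|Y|\le w$.

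We call $(T,P)$ *monotone* if a fact $\alpha$ that is contested in $A|Y$, where $Y\supseteq B_\alpha$, is always contested in $A$. Finite width implies monotonicity.

**Lemma 1.** *Every pair of finite width is FO-rewritable.*

*Proof.* Whether $\alpha$ is contested in $A|(B_\alpha\cup\{y_1,\dots,y_w\})$ depends only on the facts and equalities that hold among these individuals. Listing the finitely many possibilities gives a quantifier-free formula $\theta$, and $\exists y_1\dots y_w\,\theta$ defines the contested facts. So the intersection is FO-definable. We evaluate the UCQ rewriting of the query over it. ∎

For a full policy, let $\Sigma$ consist of the following Horn rules.

- The single-atom rules that compute $\mathrm{cl}_T$.
- The rules $q\to\bot$, for the CQs $q$ that express inconsistency with $T$.
- For each ED and each atom $h$ of its head (possibly $\bot$), the rules $q\to h$. Here $q$ is the body if the body has no existential variable, and otherwise ranges over the CQs of its rewriting.

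Let $\langle F\rangle$ be the closure of $F$ under $\Sigma$. We treat $\bot$ as a fact that has no consequences and belongs to no ABox. Then the saturated censors of $A$ are exactly its closed subsets. In particular, full policies are safe, as shown in [18].

Following [18], we call $F$ *disclosable* if $\langle F\rangle\subseteq A$. A *clash* for $\alpha$ is a disclosable set $F$ such that $F\cup\{\alpha\}$ is not disclosable.

**Lemma 2.** *Let $P$ be full. A fact is contested iff it has a clash. The pair $(T,P)$ is monotone, and it has finite width iff there is a $k$ such that every contested fact has a clash of at most $k$ facts.*

*Proof.* An optimal censor that omits $\alpha$ is a clash for $\alpha$. Conversely, a clash extends to an optimal censor, which cannot contain $\alpha$.

Closure introduces no individuals other than those of $P$. So, for $Y\supseteq B_\alpha$, a subset of $A|Y$ is a clash in $A|Y$ iff it is a clash in $A$. The remaining claims follow. ∎

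## 4 Security of the Intersection under Denials

Both full and linear policies are safe [18]. We show that, for existential-free TBoxes, only the first guarantee survives the addition of denials. Two policies are *equivalent* under $T$ if they have the same censors on every ABox.

**Theorem 1.** *Let $T$ be existential-free and let $P$ be any policy. Exactly one of the following holds.*

1. *$P$ is equivalent to a full policy, and $(T,P\cup D)$ is safe for every set $D$ of denials.*
2. *$(T,P)$ is not monotone. Moreover, for some set $D$ of constant-free denials, $(T,P\cup D)$ is unsafe and IGA-entailment of a ground atom is coNP-hard.*

*Proof.* Call a saturated ABox a *model* if it is a censor of itself. Since $T$ is existential-free, this means that it satisfies the EDs, with $K$ erased, as a database. Models are therefore closed under adding twins. They are also closed under direct products, where $(c,c)$ plays the role of the constant $c$.

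*Case 1: $M|Y$ is a model whenever $M$ is a model and $Y$ contains the constants of $P$.* We argue as in the classical characterization of full dependencies [17]. Fix an ED. Regard all variables of its body $b$ as new individuals, and let $Y$ consist of these and the constants of $P$. Let $\mathcal M$ be the finite set of models over $Y$ that contain $b$.

A match of $b$ in a model $M$ gives a map $\mu$ on $Y$ that fixes the constants. The set $\mu^{-1}(M)$ of facts over $Y$ that $\mu$ sends into $M$ arises by adding twins and restricting. So it belongs to $\mathcal M$.

If $\mathcal M$ is empty, replace the ED by the denial with body $b$. Otherwise let $M_0=\bigcap\mathcal M$. This is the restriction of the product of $\mathcal M$ to its diagonal, so it is a model. Replace the ED by the full ED with body $b$ and head $\bigwedge M_0$.

Every model satisfies the new ED, by the observation on $\mu^{-1}(M)$. The new ED implies the old one, because it is a denial or $M_0$ satisfies the old head. This proves (1).

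*Case 2: otherwise.* Removing individuals one at a time, we find a model $A$ and an individual $e$, not occurring in $P$, such that $A-e$ is not a model. Some fact $\alpha$ is then contested in $A-e$, while nothing is contested in $A$. So monotonicity fails.

Let $\mathrm{occ}(x)$ range over the atoms that contain $x$ and have a predicate of $T\cup P$. Using new predicates, let $D$ deny the existential closures of
$$\mathrm{occ}(x)\wedge N(x,y)\wedge\mathrm{occ}(y),\qquad \mathsf{True}(v)\wedge\mathsf{False}(v),$$
$$\mathrm{occ}(x)\wedge\mathsf{Pos}(x,v)\wedge\mathsf{True}(v),\qquad \mathrm{occ}(x)\wedge\mathsf{Neg}(x,v)\wedge\mathsf{False}(v).$$

Replace $e$ by two twins $e_1,e_2$, obtaining $A'$, and add $N(e_1,e_2)$. The optimal censors are $A'$ and the two sets $(A'-e_i)\cup\{N(e_1,e_2)\}$. Their intersection is $A-e$, which is not a censor.

For hardness, take a CNF formula and replace $e$ by one twin per clause. Describe the clauses with $\mathsf{Pos}$ and $\mathsf{Neg}$, and add both truth values for each variable. A censor *blocks* a twin if it contains a literal of that clause together with the truth value that satisfies it.

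If an optimal censor leaves some twin unblocked, then the old facts that avoid the blocked twins form a model. The censor contains all these facts, including $\alpha$. If it blocks every twin, the formula is satisfiable.

Conversely, take a satisfying assignment, all $\mathsf{Pos}$ and $\mathsf{Neg}$ facts, and an optimal censor of $A-e$ that omits $\alpha$. Together they form an optimal censor. Hence $\alpha$ is contested iff the formula is satisfiable. ∎

## 5 Negative Results and the Characterization

In this section $T$ is any DL-Lite$_R$ TBox and $P$ is any policy.

**Definition 2.** An *extension* of $P$ adds an acyclic set of full EDs whose head predicates do not occur in $T\cup P$. A class of pairs $(T,P)$ is *extensible* if it is closed under extensions.

One extension will suffice. The policy $P^+$ adds, for each predicate $R$ of $T\cup P$ and each of its positions $i$, the ED
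$$\forall\bar x\,(K\,R(\bar x)\to K\,\mathsf{seen}(x_i)),$$
and it adds
$$\forall x,y\,\big(K(\mathsf{seen}(x)\wedge\mathsf{seen}(y))\to K\,\mathsf{comp}(x,y)\big).$$
Thus two individuals may both be mentioned only if they are recorded as compatible, in the spirit of a Chinese wall [3].

For a saturated ABox $A$, let $A_0$ be its part over the old predicates. Let $G(A)$ be the graph whose vertices are the individuals $v$ with $\mathsf{seen}(v),\mathsf{comp}(v,v)\in A$. Two vertices are adjacent if $\mathsf{comp}$ holds in both directions.

**Lemma 3.** *A fact $\alpha\in A_0$ is contested under $P^+$ iff, for some maximal clique $Y$ of $G(A)$, it is absent from $A_0|Y$ or is contested there under $P$.*

*Proof.* The $\mathsf{seen}$ facts of a censor form a clique $Y$, and its old facts form a $P$-censor of $A_0|Y$. Facts over $\mathsf{comp}$ can always be added, and so can $\mathsf{seen}$ facts that enlarge the clique. Hence the optimal censors consist exactly of all $\mathsf{comp}$ facts, the $\mathsf{seen}$ facts of a maximal clique $Y$, and an optimal $P$-censor of $A_0|Y$. ∎

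An *$m$-lock* consists of a saturated ABox $A$, a contested fact $\alpha$, and distinct individuals $e_1,\dots,e_m\notin B_\alpha$, such that deleting any nonempty set of the $e_i$ makes $\alpha$ uncontested.

**Lemma 4.** *Suppose that $(T,P)$ does not have width at most $m-1$. Then there are a fact $\alpha$ and saturated ABoxes $A_H$, one for each $m$-partite graph $H$, with the following properties.*

1. *The fact $\alpha$ is contested in $A_H$ under $P^+$ iff $H$ has an $m$-clique.*
2. *The individuals of $A_H$ are the vertices of $H$ and a fixed finite set. Membership of a fact in $A_H$ depends on the vertices it mentions only through their classes, equality and adjacency.*

*The ABox $A_H$ is computable in polynomial time from $H$ if $(T,P)$ is not monotone, and from $H$ and an $m$-lock otherwise.*

*Proof.* In both cases we specify $A_0$ and a graph $G$. We then add the $\mathsf{seen}$ and $\mathsf{comp}$ facts that describe $G$, and apply Lemma 3.

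*The monotone case.* Some fact $\alpha$ is contested in some $A$, but in no $A|(B_\alpha\cup Y)$ with $|Y|<m$. Pass to a minimal restriction in which $\alpha$ is contested. Any $m$ of its individuals outside $B_\alpha$ give an $m$-lock.

Replace each $e_i$ by the vertices of $V_i$, as twins. Let $G$ consist of $H$ and the remaining individuals, each of which is adjacent to everything. A maximal clique $Y$ contains at most one twin of each $e_i$. So $A_0|Y$ is isomorphic, over $B_\alpha$, to $A$ without those $e_i$ whose class $Y$ misses. Thus $\alpha$ is contested there iff $Y$ meets every class.

*The non-monotone case.* Removing individuals one at a time, we find $A$, $\alpha$ and $e\notin B_\alpha$ such that $\alpha$ is contested in $A-e$ but not in $A$. Replace $e$ by twins $e_1,\dots,e_m$.

Let $G$ consist of $H$, the twins and the remaining individuals, the latter being adjacent to everything. The twins are pairwise non-adjacent, and $e_i$ is adjacent to the vertices of $H$ outside $V_i$.

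If a maximal clique $Y$ contains a twin, then $A_0|Y$ is a copy of $A$, and $\alpha$ is uncontested. If $Y$ contains no twin, then $A_0|Y=A-e$, and $\alpha$ is contested. In that case $Y$ meets every $V_i$, since otherwise $e_i$ could be added. Conversely, an $m$-clique of $H$ extends to a maximal clique without twins. ∎

**Theorem 2.** *For every DL-Lite$_R$ TBox $T$ and every policy $P$, the following are equivalent:*

1. *$(T,P)$ has finite width;*
2. *$(T,P^+)$ is FO-rewritable;*
3. *$(T,P^+)$ is in AC⁰;*
4. *$(T,P^+)$ is FPC-rewritable.*

*If FPT ≠ W[1], they are also equivalent to:*

5. *$(T,P^+)$ is in PTIME.*

*Proof.* (1 ⇒ 2) Let the width be at most $w$. Facts over $\mathsf{comp}$ are never contested. A fact $\mathsf{seen}(v)$ is uncontested iff $v$ is a vertex adjacent to all other vertices.

We claim that an old fact $\alpha$ is contested iff there is a clique $Y'$ of size at most $w+|B_\alpha|$ such that:

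- every vertex in $B_\alpha\setminus Y'$ has a non-neighbour in $Y'$; and
- $\alpha$ is absent from $A_0|Y'$ or is contested there.

Given such a $Y'$, extend it to a maximal clique $Y$. Then $Y\cap B_\alpha=Y'\cap B_\alpha$, so monotonicity and Lemma 3 show that $\alpha$ is contested.

Conversely, take $Y$ as in Lemma 3. Let $Y'$ contain $Y\cap B_\alpha$, and one non-neighbour in $Y$ of each vertex of $B_\alpha\setminus Y$. If $\alpha\in A_0|Y$, add the at most $w$ individuals that Definition 1 provides for $A_0|Y$. By monotonicity, $Y'$ is as required. The claimed condition is first-order, as in Lemma 1.

Clearly (2) implies (3), (4) and (5). For the converses, suppose that the width is infinite, so that Lemma 4 applies to every $m$. Up to renaming individuals outside $P$, there are only finitely many facts $\alpha$. So finitely many fixed queries cover all $m$.

*Failure of (3).* Suppose that these queries have constant-depth circuits of size $O(N^c)$ on ABoxes with $N$ individuals. Given a graph with $n$ vertices, let $H$ have $m$ copies of its vertex set as classes, with the induced edges between different classes. For fixed $m$, the ABox $A_H$ has $O(n)$ individuals, and each of its bits is a constant or an edge bit. We obtain circuits of size $O(n^c)$ for $m$-clique, which contradicts [21] when $m>4c$.

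*Failure of (4).* We use a variant of the construction of Cai, Fürer and Immerman [4]. In the graph $H_0$, class $i$ consists of the even-sized subsets of $\{1,\dots,m\}\setminus\{i\}$. A set $X$ in class $i$ is adjacent to a set $X'$ in class $i'\neq i$ iff
$$i'\in X\iff i\in X'.$$
The graph $H_j$ is defined in the same way, except that class $j$ consists of the odd-sized subsets.

The empty sets form an $m$-clique in $H_0$. An $m$-clique in $H_j$ would describe a graph with exactly one vertex of odd degree, so there is none. The graphs $H_0$ and $H_j$ coincide outside class $j$. Toggling $j'$ in class $j$, and $j$ in class $j'$, gives an isomorphism $H_j\to H_{j'}$.

Duplicator wins the bijective $(m-1)$-pebble game on $H_1$ and $H_0$ as follows. She maintains an unpebbled class $j$ and an isomorphism $H_1\to H_j$ that matches the pebbles. When a pebble is lifted, a second class $j'$ is unpebbled. She plays the current isomorphism outside class $j$, and its composition with $H_j\to H_{j'}$ on class $j$. If Spoiler moves into class $j$, she continues with $j'$.

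Her bijections preserve classes. By Lemma 4(2), extending them by the identity wins the game on $A_{H_1}$ and $A_{H_0}$. Since $m$ is arbitrary, one of our queries has no FPC rewriting.

*Failure of (5).* If $(T,P)$ is not monotone, Lemma 4 shows that IGA-entailment is coNP-hard. Otherwise an $m$-lock can be found by enumerating ABoxes, in time that depends only on $m$. In both cases, polynomial-time IGA-entailment makes the clique problem fixed-parameter tractable. ∎

The proof also measures the rewritings. If the least width is $w\ge2$, then under $P^+$ some ground atom has no rewriting with fewer than $w$ variables. Over saturated ABoxes, $w+|B_\alpha|$ variables suffice.

**Corollary 1.** *For an extensible class, the following are equivalent: all members have finite width; all are FO-rewritable; all are in AC⁰; all are FPC-rewritable; and, if FPT ≠ W[1], all are in PTIME. In that case, every member with an existential-free TBox is equivalent to a full policy and is safe.*

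*Proof.* The class contains $(T,P^+)$ whenever it contains $(T,P)$. Apply Lemma 1 and Theorem 2. Finite width implies monotonicity, so Theorem 1 gives the last claim. ∎

Theorems 1 and 2 do not depend on predicates being at most binary. With an empty TBox, they therefore also apply to intersections of tuple-deletion repairs under tuple-generating dependencies and denials [19].

## 6 A FO-Rewritable Class of Recursive EDs

An optimal censor is already closed under $\Sigma$. What matters is therefore the effect of adding *one* fact to a closed set. This effect can be simple even for recursive rules, as is known from the incremental evaluation of Datalog [11].

A *stratum* is a strongly connected component of the graph that links the body predicates of $\Sigma$ to its head predicates. The stratum of a fact is that of its predicate.

**Definition 3.** A full policy is *incremental* for $T$ if there is a $k$ with the following property. For every finite closed set $C$ with $\bot\notin C$ and every fact $\gamma$, each fact of $\langle C\cup\{\gamma\}\rangle$ in the stratum of $\gamma$ belongs to $\langle F\cup\{\gamma\}\rangle$ for some $F\subseteq C$ with $|F|\le k$.

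Nothing is required of the consequences of $\gamma$ in later strata. Extensions add only non-recursive strata, so the incremental policies form an extensible class.

**Theorem 3.** *If $P$ is full and incremental for $T$, then $(T,P)$ has finite width and is FO-rewritable.*

*Proof.* Let $b$ bound the number of atoms in a body of $\Sigma$, and let $C$ be an optimal censor that omits $\alpha$. Call a fact *$j$-cheap* if it lies in $\langle F\cup\{\alpha\}\rangle$ for some $F\subseteq C$ with $|F|\le j$. Subsets of $C$ are disclosable. So a $j$-cheap fact outside $A$ yields a clash of size at most $j$.

Suppose that $\gamma\notin C$ is $j$-cheap; initially $\gamma=\alpha$ and $j=0$. Let $C'$ extend $C$ by the facts of $\langle C\cup\{\gamma\}\rangle$ in the stratum of $\gamma$. These facts are $(j+k)$-cheap. If one of them is outside $A$, we stop.

Otherwise $C\subsetneq C'\subseteq A$. By optimality of $C$, the set $C'$ is not closed. So some rule instance has its body in $C'$ and its head $\gamma'$ outside $C'$.

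Since $C$ is closed, this body contains a fact of $C'\setminus C$. By the definition of $C'$, the fact $\gamma'$ therefore lies in a stratum strictly after that of $\gamma$. It is $b(j+k+1)$-cheap, and we repeat the argument with $\gamma'$.

The number of repetitions is at most the number of strata. We thus obtain a clash whose size is bounded independently of $A$, and Lemmas 1 and 2 apply. ∎

A *transitivity ED* has the form of the first ED in Example 1.

**Corollary 2.** *A full policy is FO-rewritable with $T$ in each of the following cases:*

1. *it becomes acyclic for $T$ when its transitivity EDs are removed;*
2. *it consists of linear EDs and denials;*
3. *it is expandable and $T$ is existential-free.*

*Proof.* In case 2, every derived fact other than $\bot$ follows from a single fact. In case 3, the rules of $\Sigma$ with head other than $\bot$ are equivalent to the ordinary reading of the positive inclusions and EDs. UCQ-rewritability then bounds the number of facts needed for each consequence.

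In case 1, a rewritten body uses only predicates that reach the original body through inclusions of $T$. So the only rules with a body atom in the stratum of their head are the single-atom rules of $T$ and the transitivity rules. These never derive a role atom from a concept atom.

In a stratum without transitivity, every new fact follows from $\gamma$ alone. A stratum with transitivity consists of roles that coincide up to inversion in every closed set. Adding $\gamma$ then adds one edge to a transitive relation, together with its reverse if the rules force symmetry. Every new pair is obtained from $\gamma$ and at most two old edges. Hence $k=2$ works. ∎

Case 3 has a restriction that is absent from Theorem 4 in the July 2025 version of [18]. Some restriction is needed, because ordinary rules fire on anonymous objects, whereas the free variables of EDs range over individuals.

**Example 2.** Let $T=\{U\sqsubseteq\exists R\}$, and let $P$ consist of
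$$\forall x,y\,(K\,R(x,y)\to K\,B(x)),\qquad \forall x,y\,\big(K(B(x)\wedge E(x,y)\wedge U(y))\to K\,B(y)\big).$$
As an ordinary rule, the second ED follows from $T$ and the first ED, which are both linear. So $P$ is expandable.

Now store a directed graph in $E$, assert $U$ everywhere, and assert $B$ everywhere except at a vertex $t$. No ground $R$-atom is entailed, so the first ED is vacuous. For $s\ne t$, the fact $B(s)$ is contested iff $t$ is reachable from $s$. Hence $(T,P)$ is not FO-rewritable. ∎

## 7 Single Policies

We now drop the closure assumption.

### 7.1 Local EDs

A full policy is *local* if it has no constants, all its bodies are connected, and each ED satisfies one of two conditions:

- each head atom has at most one variable; or
- the ED has exactly two variables, both free in the body.

This covers $\mathcal{ELI}$-style inclusions into concept names or $\bot$, as well as role inclusions. The decidability argument below follows the automata approach to monadic boundedness [9].

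**Theorem 4.** *For a local policy $P$ and a DL-Lite$_R$ TBox $T$, the following conditions are equivalent and decidable:*

1. *$(T,P)$ is FO-rewritable;*
2. *$(T,P)$ has finite width;*
3. *for some $k$, whenever $\bot\notin\langle E\rangle$, every fact of $\langle E\rangle$ follows from at most $k$ facts of $E$.*

*If they fail, IGA-entailment under $P^+$ is coNP-complete.*

*Proof.* The rules of $\Sigma$ have connected bodies and create no new edge in the Gaifman graph. So closure acts separately on each connected component.

(3 ⇒ 2) Let $F$ be a minimal clash for $\alpha$, and let $E=F\cup\{\alpha\}$. Every proper subset of $E$ is disclosable. Suppose that $|E|>bk$, with $b$ as before.

We show by induction on derivations that every fact of $\langle E\rangle$ follows from at most $k$ facts of $E$. The premises of a rule instance follow from at most $bk$ facts. These form a proper subset of $E$, which does not derive $\bot$, so (3) reduces their number to $k$. Hence $\langle E\rangle\subseteq A$, a contradiction.

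(2 ⇒ 1) is Lemma 1.

(1 ⇒ 3) Suppose that (3) fails, and take a consequence that needs many facts. Unfold its derivation into a tree, renaming apart at each rule instance the individuals that are not in the head. Then keep a minimal set $E$ of leaves that derives the root $\beta$.

The set $E$ maps homomorphically to the original set. So it is large, and $\bot\notin\langle E\rangle$. It is connected by minimality. By locality, its 2-connected components have at most $v$ vertices, where $v$ bounds the number of variables in a rule.

Minimality also excludes homomorphisms, fixing $\beta$, from $E$ to a proper subset. Only finitely many structures with this property avoid paths of a given length [20]. So $E$ contains a long path, and this path crosses many cut vertices. Hence, for every $m$, we obtain such $E$ and $\beta$ together with:

- a fact $\alpha\in E$; and
- a set $X$ of at least $m$ individuals, not occurring in $\alpha$ or $\beta$, each of which separates $\alpha$ from $\beta$.

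Let $A$ be $\langle E\rangle$ without the facts that entail $\beta$ under $T$. Then $A$ is saturated, and $E\setminus\{\alpha\}$ is a clash for $\alpha$.

In the union of $A$ with a disjoint copy of $\langle E\rangle$, the fact $\alpha$ is contested and its copy is not. Their neighbourhoods of radius $m$ are isomorphic. By Gaifman locality [16], the contested facts are not FO-definable.

*Decidability and hardness.* The tuples $(E,\beta,\alpha,X)$ with the above properties have bounded treewidth. They are definable in monadic second-order logic with vertex and edge sets, since derived facts lie on vertices and edges. So their codes form a regular tree language, which can be computed [10].

Condition (3) fails iff $|X|$ is unbounded on this language. This holds iff some accepted tree has a pumpable context that contains a member of $X$, which is decidable. Pumping yields a tuple with $|X|\ge m$ in time polynomial in $m$.

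After any member of $X$ is deleted from $A$, the component of $\alpha$ is closed, so $\alpha$ is uncontested. By monotonicity, any $m$ members of $X$ give an $m$-lock, and Lemma 4 proves coNP-hardness. For membership, guess a clash for each of some facts, and check that the query is not entailed by the remaining facts. ∎

### 7.2 Arbitrary full EDs

Here $T$ is empty, and we write full EDs as rules, omitting $K$ and the quantifiers. We first show that all the difficulty of a policy can be concentrated in one fact.

Let $Q$ be a full policy and let $g$ be a ground atom. Assume that the predicate of $g$ occurs in $Q$ only as the atom $g$, only in bodies, and never as a whole body.

The policy $Q^\ast$ has two copies $R^1,R^2$ of every other predicate $R$. It contains the rules of $Q$, with each atom other than $g$ and $\bot$ replaced by the conjunction of its two copies. It also contains all rules
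$$R^i(\bar x)\wedge S^{3-i}(\bar y)\to R^{3-i}(\bar x).$$

**Lemma 5.** *The policy $Q^\ast$ is FO-rewritable iff "$g$ is contested under $Q$" is FO-definable. It has finite width iff $g$, whenever it is contested under $Q$, has a clash of bounded size.*

*Proof.* The closed sets are those that use only one superscript, and the doubled $Q$-closed sets. Let $A^\circ$ consist of the facts that have both copies in $A$, and of $g$ if it is present. Adding $g$ to a set with one superscript leaves it closed. So the closed clashes for $g$ in $A$ are the doubles of its closed clashes in $A^\circ$ under $Q$.

It remains to show that every other contested fact $\gamma$ has a bounded clash. Say that $\gamma$ has superscript 1. Then $A$ has a fact with superscript 2, since otherwise $A$ is closed.

- If the other copy of $\gamma$ is missing, any single fact with superscript 2 forms a clash.
- If the other copy of some fact $\delta$ with superscript 2 is missing, then $\{\delta\}$ is a clash.
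- If $A^\circ$ violates a rule of $Q$, then the superscript-2 copy of the matched body, with $g$ if needed, is a clash.

If none of these applies, the double of $A^\circ$ is closed and contains $\gamma$. Every closed subset of $A$ either lies in this double or uses only superscript 1. So $\gamma$ has no clash. ∎

**Theorem 5.** *For full policies with the empty TBox:*

1. *FO-rewritability and finiteness of width are both undecidable;*
2. *some policy is FO-rewritable and has infinite width.*

*Proof.* (1) Boundedness is undecidable for Datalog programs $\Pi$ whose intensional predicates are at most binary and whose bodies have at most one intensional atom [14]. Extensional predicates of higher arity can be reified without affecting boundedness.

Let $Q$ be $\Pi$ with $g$ added to each body that has no intensional atom. We claim that $g$ is contested iff $\Pi$, run on the extensional part of $A$, derives a fact outside $A$.

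If it does, the extensional part is a clash. Conversely, let $C$ be a closed clash. Derivations are chains, and those starting from an intensional fact of $C$ stay inside $C$. So a derivation that leaves $A$ uses only $g$ and extensional facts.

If $\Pi$ is bounded, then $Q^\ast$ has finite width by Lemma 5, and hence is FO-rewritable. If $Q^\ast$ is FO-rewritable, consider the ABoxes that contain all intensional facts over their individuals except one. They show that every intensional predicate of $\Pi$ is FO-definable. Datalog queries that are FO-definable on finite databases are bounded [1].

(2) We adapt Tait's counterexample to the Łoś–Tarski theorem on finite structures [22]. For $i\in\{1,2\}$, let $Q$ contain:

- (a) $E_1(w)\wedge E_2(w)\wedge M(x)\wedge S(x,y)\to M(y)$;
- (b) $E_1(x)\wedge E_2(x)\wedge M(x)\to\bot$;
- (c) $X_1(x)\wedge X_2(x)\to\bot$;
- (d) $E_{3-i}(x)\wedge X_i(y)\to\bot$.

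It also contains the following rules, each with $g$ added to its body:

- (e) $B(x)\to M(x)$ and $M(x)\wedge S(x,y)\to M(y)$;
- (f) $S(x,y)\to L(x,y)$, $\;L(x,y)\wedge L(y,z)\to L(x,z)$ and $L(x,x)\to\bot$;
- (g) $M(w)\wedge E_i(w)\wedge L(x,y)\to X_i(y)$;
- (h) $S(x,y)\wedge L(x,z)\wedge X_1(y)\wedge X_2(z)\to L(y,z)$.

Call an ABox containing $g$ *tidy* if three conditions hold. It satisfies (e)–(g). It satisfies (h) whenever $y\ne z$. It contains no four facts $M(v),E_i(v),E_{3-i}(v'),L(x,y)$ with $v\neq v'$.

Tidiness is first-order. In an untidy ABox, the offending facts other than $g$ are closed under (a)–(d), and they form a clash for $g$.

Let $A$ be tidy. Call an $S$-path *complete* if it leads from an individual in $B$ to an individual $v$ in both $E_1$ and $E_2$. The facts describing a complete path form a clash, by (e) and (b).

Conversely, let $C$ be a closed clash, and consider the first derivation step from $C\cup\{g\}$ that leaves $A$. By tidiness, its body contains the body of (b), (c) or (d). Note that facts over $B$, $S$, $E_1$ and $E_2$ are never derived.

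In cases (c) and (d), some $X_i$-fact is new. It comes from rule (g), applied to some $M(v)$ and some $E_i(v)\in C$. By (d), the set $C$ has no $X_{3-i}$-fact. So in both cases it contains some $E_{3-i}(v')$, and tidiness gives $v'=v$.

Thus, in all cases, $M(v)$ is derived for some $v$ with $E_1(v),E_2(v)\in C$. By (b), $M(v)\notin C$. By (a), the $M$-facts of $C$ are closed under the $S$-edges of $C$. Hence $C$ contains a complete path.

It remains to express the existence of a complete path in FO. Such a path forces $M(v)\in A$. Whenever $M(v),E_1(v),E_2(v)\in A$, rules (f)–(h) make $L$ a strict order that contains $S$ and satisfies
$$S(x,y)\wedge L(x,z)\to y=z\vee L(y,z).\tag{$*$}$$

Under these conditions, $v$ is reachable from $u\neq v$ iff $L(u,v)$ holds and every $x$ in the $L$-interval $[u,v)$ has an $S$-successor. Indeed, if the latter holds, then by $(*)$ following successors from $u$ stays in the interval until it reaches $v$. Conversely, by $(*)$, every element above $u$ lies on any given path from $u$ to $v$, or above $v$.

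So "$g$ is contested" is FO-definable, and $Q^\ast$ is FO-rewritable.

Finally, take the individuals $0,\dots,n$, with successor $S$ and order $L$. Assert $g$, $B(0)$, $E_1(n)$ and $E_2(n)$, and assert $M$, $X_1$ and $X_2$ everywhere. This ABox is tidy, and every clash for $g$ contains all $n$ edges. By Lemma 5, $Q^\ast$ has infinite width. ∎

By Theorem 2, this policy loses its rewriting as soon as the non-recursive rules of Section 5 are added. So the closure assumption in Corollary 1 is necessary.

## 8 Conclusions

For extensible classes of policies over DL-Lite$_R$, finite width characterizes FO-rewritability of IGA-entailment. It also characterizes AC⁰, FPC-rewritability and, assuming FPT ≠ W[1], tractability. For existential-free TBoxes it implies security. The condition admits recursive policies, and it is decidable and exact for single local policies. For arbitrary single full policies it is not necessary, and FO-rewritability is undecidable.

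We have not determined whether $P^+$ is coNP-hard for every full policy of infinite width. It would also be useful to find a decidable fragment that combines local EDs with transitivity, and to treat TBoxes whose closure is not FO-definable.
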